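# Causal Relevance: A Correction and Short Completeness Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet's calculi for causal relevance were stated to be sound and complete for strong recursive and for recursive causal models. We show by a four-variable example that the completeness theorem is false as stated. We then give short proofs of two corrected versions. The original calculi are sound and complete for formulas in which each irrelevance has a single effect variable. Amended calculi are sound and complete for the whole language. The amendment has axioms of unbounded length, and we prove that this cannot be avoided.

## 1 Introduction

Suppose we know, for some triples $X,Y,Z$, whether a change in $X$ can alter $Y$ while $Z$ is held fixed. What follows about the other triples? Galles and Pearl [4] studied this question axiomatically and compared it with path interception in graphs. Halpern [6] axiomatized the underlying counterfactuals. Bonet [2] proposed two calculi, $\mathrm{AX}_{\rm srec}$ and $\mathrm{AX}_{\rm rec}$. His main theorem asserts that the first is complete for strong recursive models, and he deduces that the second is complete for recursive models [2, Theorems 7 and 10].

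Neither statement can be proved at full strength, because both are false (Theorem 1). We prove the following in their place.

- The unchanged calculi are sound and complete when each effect $Y$ is a single variable, with $X$, $Z$ and the Boolean connectives unrestricted (Theorem 3).
- Amended calculi are sound and complete for the whole language and both classes of models (Theorem 4).
- No finite list of sound schemata of the original kind repairs $\mathrm{AX}_{\rm srec}$ (Theorem 5).

The argument in [2] builds models from graphs called fragments. It rests on two existence results whose proofs are deferred to a longer version, and it needs a further construction, foliations, for recursive models. Theorem 3 keeps Bonet's idea of using one exogenous value per witness. Our witnesses are bare paths along which a bit is copied, and one lemma serves both classes. Witnesses supported on paths also appear in Geiger and Pearl's completeness proof for d-separation [5]. Theorem 4 uses Birkhoff's term model [1]. We assume no result of [2], and we know of no earlier correction of it.

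Section 2 fixes the semantics. Section 3 contains the calculi and the theorems. Section 4 applies them to the identification of causal structure, and Section 5 sums up.

## 2 Model Theory

Fix a finite set $\mathcal X$ of variables. Capital letters denote sets of variables and $v,w,x,y,\dots$ denote single variables. Juxtaposition is union, and $X^c=\mathcal X\setminus X$.

### 2.1 Causal Models

A *causal model* $T$ consists of a nonempty exogenous domain $\mathcal U$ and, for each variable $v$, a nonempty domain $\mathcal D_v$ and a function $F_v$ that computes $v$ from the other variables and from $u\in\mathcal U$. An *intervention* $\sigma$ on a set $I$ replaces the equations of the variables in $I$ by constants. These variables are *fixed* and the others are *free*.

The class $\mathcal T_{\rm uniq}$ contains the models that have exactly one solution for each $u$ and $\sigma$. The value of $v$ in that solution is its *response* $[\sigma]v$, with $u$ left implicit. Fixing one more variable at its response changes nothing, since the old solution solves the new system. This is *composition* [4].

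### 2.2 Language and Interpretations

The language $\mathcal L$ consists of the Boolean combinations of *atoms* $(X\nrightarrow Y|Z)$, where $X,Y,Z$ are disjoint and $X,Y$ are nonempty. We call $Z$ the *context*. The sublanguage $\mathcal L_1$ uses only atoms with $|Y|=1$.

**Definition 1** $T\models(X\nrightarrow Y|Z)$ *if, for every $u$ and every $I$ with $XZ\subseteq I\subseteq Y^c$, any two interventions on $I$ that agree outside $X$ give $Y$ the same response.*

This is the definition in [2]. Note that all of $Y$ stays free. We write $\operatorname{Th}T$ for the set of formulas true in $T$.

### 2.3 Classes of Models

The graph $G(T,u)$ has an edge $x\to y$ when $F_y(\cdot\,;u)$ depends on $x$, and $G(T)$ is the union of these graphs. A model is *recursive* (in $\mathcal T_{\rm rec}$) if every $G(T,u)$ is acyclic. It is *strong recursive* (in $\mathcal T_{\rm srec}$) if $G(T)$ is acyclic.

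Models with the same domains $\mathcal D_v$ have a *direct sum* [2], obtained by taking the disjoint union of their exogenous domains. An atom holds in the sum iff it holds in every summand.

Recursive models with different finite domains can be summed too. Choose surjections $\pi_v:\mathbb N\to\mathcal D_v$ with right inverses $\iota_v$, and replace $F_v$ by $\iota_v\circ F_v\circ\pi$. A free $v$ now responds to $\sigma$ with $\iota_v([\pi\sigma]v)$, so no atom changes its truth value.

## 3 Axiomatizations

Bonet's calculi use Modus Ponens, the propositional tautologies (A1), and the well-formed instances of the following schemata.

- A2. $(X\nrightarrow Y|Z)\Rightarrow(X\nrightarrow Y|ZW)$
- A3. $(XW\nrightarrow Y|Z)\Rightarrow(X\nrightarrow Y|Z)$
- A4. $(X\nrightarrow YW|Z)\ \&\ (X\nrightarrow Y|ZW)\Rightarrow(X\nrightarrow Y|Z)$
- A5. $(X\nrightarrow YW|Z)\ \&\ (W\nrightarrow Y|ZX)\Rightarrow(X\nrightarrow Y|ZW)$
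- A6. $(X\nrightarrow Y|ZW)\ \&\ (W\nrightarrow Y|ZX)\Rightarrow(XW\nrightarrow Y|Z)$
- A7. $(X\nrightarrow Y|ZW)\ \&\ (X\nrightarrow W|ZY)\Rightarrow(X\nrightarrow YW|Z)$
- A8. $(X\nrightarrow Y|ZV)\ \&\ (X\nrightarrow Y|ZU)\ \&\ (U\nrightarrow V|ZXW)\ \&\ (V\nrightarrow U|ZXW)\Rightarrow(X\nrightarrow Y|ZW)$
- A9. $(X\nrightarrow YW|Z)\ \&\ (X\nrightarrow V|ZYW)\ \&\ (W\nrightarrow Y|ZX)\Rightarrow(X\nrightarrow YV|Z)$

A2, A3 and A6 give

$$(X\nrightarrow Y|Z)\iff\bigwedge_{x\in X}\big(x\nrightarrow Y\,\big|\,Z(X\setminus x)\big).\tag{1}$$

Every model satisfies A2 by definition, A3 by composition, and (1) by changing one coordinate of $X$ at a time.

By a *theory* $\Theta$ we mean the set of all formulas true under some assignment of truth values to the atoms. Its graph $G(\Theta)$ has an edge $x\to y$ when $\neg(x\nrightarrow y|(xy)^c)\in\Theta$. By (1), this agrees with the definition through minimal parent sets in [2]. Clearly $G(\operatorname{Th}T)=G(T)$.

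**Definition 2 ([2])** *A theory $\Theta$ containing A2–A9 is* strong-recursive *if $G(\Theta)$ is acyclic. It is* recursive *if, for every atom $(x\nrightarrow y|Z)$, $G(\Theta)$ contains a* fragment, *that is, a spanning subgraph without undirected cycles in which:*

- *(i) if $\neg(x\nrightarrow y|Z)\in\Theta$, there is a path $x\rightsquigarrow y$ avoiding $Z$;*
- *(ii) every vertex off that path is a root;*
- *(iii) if $(v\nrightarrow w|C)\in\Theta$, any path $v\rightsquigarrow w$ meets $C$;*
- *(iv) if $S$ is minimal with $(v\nrightarrow wS|C)\in\Theta$ and a path $v\rightsquigarrow w$ avoids $C$, then $S$ contains an ancestor of $w$ off that path.*

For a true atom, the edgeless graph is a fragment.

The system $\mathrm{AX}_{\rm srec}$ has one more rule, SRI, which derives $\varphi$ from $\Gamma$ when $\varphi$ lies in every strong-recursive theory containing $\Gamma$. The system $\mathrm{AX}_{\rm rec}$ has the corresponding rule RI for recursive theories. Such theories contain the axioms and are closed under Modus Ponens. Hence **$\Gamma\nvdash\varphi$ iff some theory of the appropriate kind contains $\Gamma$ and $\neg\varphi$.**

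### 3.1 Incompleteness for $\mathcal L$

**Theorem 1** *Let $\mathcal X=\{r,s,x,y\}$. The formula*

$$\theta:\qquad(x\nrightarrow rsy|\emptyset)\ \&\ (r\nrightarrow y|x)\ \&\ (x\nrightarrow s|r)\ \Rightarrow\ (x\nrightarrow sy|r)$$

*is valid in $\mathcal T_{\rm uniq}$, but is provable in neither $\mathrm{AX}_{\rm srec}$ nor $\mathrm{AX}_{\rm rec}$.*

*Proof:* The conclusion concerns only interventions on $\{x,r\}$. The second premise and composition give $[x{=}c,r{=}d]y=[x{=}c]y$, which is independent of $c$ by the first premise. By the third, $[x{=}c,r{=}d]s$ is independent of $c$ too. So $\theta$ is valid.

Let $H$ be the graph $r\to s\to y\leftarrow x$. Call $(X\nrightarrow Y|Z)$ *plain* if $H$ has no edge from $X$ to $Y$. Let $\Theta$ make true exactly the plain atoms and $\alpha=(x\nrightarrow rsy|\emptyset)$. Then $\neg\theta\in\Theta$.

To check the axioms, note that a true atom is plain if its context is nonempty or if it omits a variable. A4 and A5 are trivial for $W=\emptyset$, so assume $W\ne\emptyset$ in them. Suppose the premises of an axiom are true.

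- A2, A3: a plain premise has a plain conclusion, and the premise $\alpha$ has only the conclusion $\alpha$.
- A4, A8: some premise with nonempty context has the same $X$ and $Y$ as the conclusion.
- A6, A7: both premises have nonempty contexts. They are plain, and so is the conclusion.
- A9: the first premise omits $V$ and the second has a nonempty context. They are plain, and so is the conclusion.
- A5: if the first premise is plain, so is the conclusion. Otherwise $Y,W$ partition $\{r,s,y\}$, and by the second premise no edge goes from $W$ to $Y$. Then $y\in Y$ would force $s,r\in Y$ and $W=\emptyset$. So $y\notin Y$, and the conclusion is plain.

Since $G(\Theta)=H$, the theory is strong-recursive.

It is also recursive. The false atoms between single variables correspond to the edges of $H$. For $r\to s$ and $s\to y$, take the edge itself as the fragment. For $x\to y$, take $x\to y\leftarrow s$. Conditions (i) and (ii) are clear. All directed paths in these graphs are single edges of $H$, so (iii) holds and only $\alpha$ matters in (iv). There $s$ is the required ancestor. ∎

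The example also refutes Lemma 6 of [2]. That lemma would supply a fragment for $(x\nrightarrow y|rs)$ in which $s$ is not an ancestor of $y$. Then $r$ is not an ancestor either, and (iv) fails for $\alpha$.

**Example 1:** Soundness also fails on $\mathcal L$ if $W$ in A4 may have two elements. The Boolean model $x=0$, $s=0$, $w=x\wedge s$, $y=w$ satisfies $(x\nrightarrow ysw|\emptyset)$ and $(x\nrightarrow y|sw)$. Fixing $s=1$ refutes $(x\nrightarrow y|\emptyset)$. Discarding such instances does not affect Theorem 1, because $\Theta$ satisfies all instances. ∎

### 3.2 Axiomatization for $\mathcal L_1$

Given a theory $\Theta$, write $x\to_S y$ for $\neg(x\nrightarrow y|(xyS)^c)\in\Theta$. Informally, $x$ can affect $y$ using only intermediaries from $S$. Under A2, the relation persists when $S$ grows.

**Definition 3 (Chain)** *A* chain *is a sequence $p_0,\dots,p_k$ of distinct variables, $k\ge0$, such that $p_i\to_{\{p_{i+1},\dots,p_{j-1}\}}p_j$ for all $i<j$.*

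Segments of chains are chains, and the two-element chains are the edges of $G(\Theta)$.

**Lemma 2** *Let $\Theta$ be a strong-recursive theory, a recursive theory, or $\operatorname{Th}T$ with $T\in\mathcal T_{\rm rec}$. Then $\neg(X\nrightarrow y|Z)\in\Theta$ iff some chain from $X$ to $y$ avoids $Z$.*

*Proof:* "If" follows from A2 and A3. For "only if", we may assume $X=\{x\}$ by (1). In a recursive theory, the path given by (i) is a chain by (iii).

If $\Theta=\operatorname{Th}T$, keep just one $u$ at which the atom fails. True atoms stay true, so no new chains appear. In both remaining cases, therefore, the edges of $G(\Theta)$ lie in a linear order $<$.

*Claim.* For any $x,y$, if $S$ is minimal with $x\to_S y$, then

- (a) $x\to_{S\setminus w}w$ and $w\to_{S\setminus w}y$ for each $w\in S$;
- (b) $v\to_{Sy}w$ or $w\to_{Sy}v$ for all distinct $v,w\in S$.

We first deduce the lemma. By (a) and induction on $|S|$, the relation $x\to_S y$ implies $x<y$, and a minimal $S$ lies strictly between $x$ and $y$. Take a minimal $S\subseteq(xyZ)^c$ with $x\to_S y$, and list $xSy$ as $p_0<\dots<p_k$. The claim gives $p_i\to_{Sy}p_j$ for all $i<j$. Shrinking the subscript to a minimal set leaves only variables between $p_i$ and $p_j$. So the list is a chain.

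To prove the claim, put $C=(xyS)^c$. Then $(x\nrightarrow y|C)$ is false, while $(x\nrightarrow y|Cw)$ is true for each $w\in S$. We must exclude three possibilities:

$$(x\nrightarrow w|Cy),\qquad(w\nrightarrow y|Cx),\qquad(v\nrightarrow w|Cx)\ \&\ (w\nrightarrow v|Cx).$$

In a strong-recursive theory each implies $(x\nrightarrow y|C)$: the first by A7 and A4, the second by A6 and A3, and the third by A8.

The case of a model is not needed for completeness. Take two interventions refuting $(x\nrightarrow y|C)$, with solutions $a,b$, so that $a_y\ne b_y$. By minimality they fix exactly $xC$. Omitting the common values of $C$, we have for each $w\in S$

$$[b_x,a_w]y=[a_x,a_w]y=a_y,\qquad[a_x,b_w]y=[b_x,b_w]y=b_y.$$

Thus $(w\nrightarrow y|Cx)$ fails, $w<y$, and $a_w\ne b_w$. Fixing $y$ cannot affect the earlier variable $w$, so $(x\nrightarrow w|Cy)$ fails too.

Finally, let $v<w$ be in $S$ and suppose $(v\nrightarrow w|Cx)$. Then $[b_x,a_v]w=[b_x,b_v]w=b_w$. Also $[a_x,b_w]v=a_v$, because $v<w$. Composition and $(x\nrightarrow y|Cw)$ now give

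$$a_y=[b_x,a_v]y=[b_x,a_v,b_w]y=[a_x,a_v,b_w]y=[a_x,b_w]y=b_y,$$

a contradiction. ∎

**Theorem 3** *For $\Gamma\cup\{\varphi\}\subseteq\mathcal L_1$, $\mathrm{AX}_{\rm srec}$ proves $\varphi$ from $\Gamma$ iff every model of $\Gamma$ in $\mathcal T_{\rm srec}$ satisfies $\varphi$. The same holds for $\mathrm{AX}_{\rm rec}$ and $\mathcal T_{\rm rec}$.*

*Proof:* For $\Theta$ as in Lemma 2, define a Boolean model $T_\Theta$ whose exogenous values are the chains. At $u=(p_0,\dots,p_k)$, each $p_i$ with $i\geq1$ copies $p_{i-1}$, and all other variables equal $0$. This model is recursive, and $G(T_\Theta)=G(\Theta)$.

A free variable takes the value of its nearest fixed predecessor on $u$, or $0$ if it has none. So a change in $X$ reaches $Y$ only along a segment avoiding $Z$. Conversely, if $u$ runs from $X$ to $Y$ and avoids $Z$, then fixing $XZ$ and switching all of $X$ from $0$ to $1$ changes the last variable of $u$. Hence

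$$T_\Theta\models(X\nrightarrow Y|Z)\iff\text{every chain from $X$ to $Y$ meets $Z$.}\tag{2}$$

By Lemma 2, $T_\Theta$ and $\Theta$ agree on $\mathcal L_1$.

*Completeness.* If $\Gamma\nvdash\varphi$, take a theory $\Theta$ of the appropriate kind containing $\Gamma$ and $\neg\varphi$. Then $T_\Theta$ is a countermodel in the required class.

*Soundness.* Let $T$ be a countermodel and $\Theta=\operatorname{Th}T$. Then $\operatorname{Th}T_\Theta$ contains $\Gamma$ and $\neg\varphi$ and has the graph $G(T)$. By (2), chains serve as its fragments. To conclude that $\Gamma\nvdash\varphi$, it remains to check A2–A9 from (2).

In A2–A5 the first premise alone gives the conclusion. For the other axioms, take a shortest chain refuting the conclusion. In A6 and A7 it meets $XW$, respectively $YW$, only once, so it refutes a premise. In A8 the first two premises make it meet $U$ and $V$, and the segment between them refutes the third or fourth. In A9 the first premise makes it avoid $YW$, so it refutes the second. ∎

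### 3.3 Axiomatization for $\mathcal L$

The proof that $\theta$ is valid only substitutes equals for equals. We turn this kind of argument into a schema.

Fix a linear order $<$ on $\mathcal X$. The *$v$-terms* are the symbols $0_v,1_v$ and the expressions $f_v(e_p:p<v)$, where each $e_p$ is a $p$-term. There are finitely many terms. A *formal intervention* $\sigma$ on $I$ assigns a $v$-term to each $v\in I$. Its formal responses are

$$\langle\sigma\rangle v=\sigma(v)\quad(v\in I),\qquad\langle\sigma\rangle v=f_v(\langle\sigma\rangle p:p<v)\quad(v\notin I).$$

The *equations* of $(X\nrightarrow Y|Z)$ are the pairs $(\langle\sigma\rangle y,\langle\tau\rangle y)$, where $y\in Y$ and $\sigma,\tau$ are formal interventions on a common set $I$, with $XZ\subseteq I\subseteq Y^c$, that agree outside $X$.

For a set $\Delta$ of atoms, let $\equiv_<$ be the least equivalence relation on terms that contains their equations and is preserved by every $f_v$. Say that $\Delta$ *yields* an atom $\alpha$ if, for every order $<$, all equations of $\alpha$ lie in $\equiv_<$. The new schemata are:

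- A10. *Replacement:* $\bigwedge\Delta\Rightarrow\alpha$, whenever $\Delta$ yields $\alpha$.
- A11. *Acyclicity:* $\bigvee_{i=1}^k(v_i\nrightarrow v_{i+1}|(v_iv_{i+1})^c)$, for distinct $v_1,\dots,v_k$, where $k\ge2$ and $v_{k+1}=v_1$.

Like SRI and RI, the side condition of A10 is a finite syntactic test, though not an efficient one. A11 is the analogue of Halpern's recursiveness axiom [6].

**Theorem 4** *With Modus Ponens as the only rule, A1 and A10 are sound and complete for $\mathcal T_{\rm rec}$ on all of $\mathcal L$. Adding A11 gives a sound and complete system for $\mathcal T_{\rm srec}$.*

*Proof:* A11 says exactly that $G(T)$ is acyclic, so the second statement follows from the first.

*Soundness.* Let $\Delta$ yield $\alpha$, and let $T$ be a recursive model of $\Delta$. Fix $u$, an order containing $G(T,u)$, and two interventions compared by $\alpha$. Read $f_v$ as $F_v(\cdot\,;u)$. Read $0_v,1_v$ as the values that the two interventions give to $v$, chosen arbitrarily if $v$ is free.

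Formal responses then evaluate to actual responses. So the equations of $\Delta$ are true, equivalent terms have equal values, and the equations of $\alpha$ are true. Among these are the equations comparing our two interventions.

*Completeness.* It suffices to find a recursive model for each theory $\Theta$ containing A10. Let $\Delta$ be the set of atoms in $\Theta$. For each order $<$, define a model $M_<$ with one exogenous value. The domain of $v$ is the set of $\equiv_<$-classes of $v$-terms, and $F_v$ is induced by $f_v$.

Choosing representatives turns interventions in $M_<$ into formal ones, and the responses are the classes of the formal responses. Thus $M_<$ satisfies an atom iff all its equations lie in $\equiv_<$. The direct sum of the $M_<$ is recursive and satisfies exactly the atoms that $\Delta$ yields. These include $\Delta$, and by A10 they belong to $\Delta$. So the sum is a model of $\Theta$. ∎

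### 3.4 No Bounded Axiomatization

A10 has instances with arbitrarily many atoms. The next theorem shows that this is necessary. It follows the pattern of the negative results for database dependencies [3] and conditional independence [7].

**Theorem 5** *For each $m\ge2$ there is a theory on $2m+3$ variables that has an acyclic graph, contains every $\mathcal T_{\rm srec}$-valid formula with fewer than $m$ atoms, and has no model in $\mathcal T_{\rm uniq}$.*

Consequently, if A2–A9 are replaced by any valid axioms with a bounded number of atoms, the calculus remains incomplete for large $\mathcal X$, even with SRI.

*Proof:* Use the variables $g_0,\dots,g_m,q_1,\dots,q_m,v,y$. For $1\le i,j\le m$, define Boolean models in which every unlisted variable equals $0$:

$$\begin{aligned}N_i:&\quad q_i=g_i,&&v=g_{i-1}\wedge q_i;\\ M_j:&\quad v=g_0\wedge\dots\wedge g_{j-1},&&y=v\wedge g_1\wedge\dots\wedge g_{m-1}.\end{aligned}$$

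Let $T_j$ be the direct sum of $M_j,N_1,\dots,N_m$. It is strong recursive.

*Each atom fails in all the $T_j$ or in at most one.* In $M_j$, only the response of $v$ can depend on $j$, because $y=g_0\wedge\dots\wedge g_{m-1}$ when $v$ and $y$ are free. Suppose $(X\nrightarrow Y|Z)$ fails in $T_j$ and holds in some $T_k$. Then it holds in every $N_i$, we have $v\in Y$, and $X$ can change $v$ in $M_j$ while $Y$ is free. So $X$ meets $\{g_0,\dots,g_{j-1}\}$ and $Y$ does not.

Let $i$ be least with $g_i\in X$. Then $g_{i+1}\in Y$. Otherwise, in $N_{i+1}$, we could fix all of $Y^c$ at $1$ and change $v$ by switching $g_i$. Therefore $j=i+1$, and the atom determines $j$.

Let $\Theta$ make an atom true iff it holds in some $T_j$. On any set of fewer than $m$ atoms, $\Theta$ agrees with some $T_j$, so it contains the required valid formulas. Also $G(\Theta)\subseteq G(T_1)$ is acyclic.

*$\Theta$ has no model.* It contains

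$$\begin{aligned}\gamma_i&=(g_{i-1}\nrightarrow vg_iq_i\,|\,(g_{i-1}vg_iq_i)^c)\qquad(1\le i\le m),\\ \delta&=(g_mq_1\cdots q_m\nrightarrow y\,|\,g_0\cdots g_{m-1}),\\ \neg\beta&=\neg(g_0\nrightarrow y\,|\,g_1\cdots g_mq_1\cdots q_m),\end{aligned}$$

since $\gamma_i$ holds in $T_j$ for $j\ne i$, and the other two hold in every $T_j$.

Suppose $T\models\Theta$. Since $G(T)\subseteq G(T_1)$, each $g_i$ is a root, $q_i$ depends at most on $g_i$, $F_v$ ignores $y$, and $F_y$ ignores $g_0$. Fix $u$, and call the values under no intervention *natural*. Then $\gamma_i$ implies that $F_v$ ignores $g_{i-1}$ whenever $g_i$ and $q_i$ are natural.

Fix all the $g_i$ and $q_i$ arbitrarily. By $\delta$, we may reset $g_m$ and all the $q_i$ to their natural values without changing $y$. Now $\gamma_m,\dots,\gamma_1$, applied in turn, show that $v$ is natural whatever $g_0,\dots,g_{m-1}$ are. So $y$ does not depend on $g_0$. The same is immediate if $v$ is fixed as well. Hence $T\models\beta$, a contradiction. ∎

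## 4 Applications

Bonet [2] uses completeness to narrow down the graph of an unknown model. For information in $\mathcal L_1$, chains describe the possible graphs directly.

Let $\Gamma\subseteq\mathcal L_1$ consist of atoms and negated atoms. Call a simple path *permitted* if, for every $(X\nrightarrow y|Z)\in\Gamma$, each of its segments from $X$ to $y$ meets $Z$.

**Corollary 6** *A loopless directed graph $G$ on $\mathcal X$ is the graph of a recursive model of $\Gamma$ iff all its edges are permitted and, for each $\neg(X\nrightarrow y|Z)\in\Gamma$, it has a permitted path from $X$ to $y$ avoiding $Z$.*

*Proof:* If $T\models\Gamma$, then by Lemma 2 the chains of $\operatorname{Th}T$ are permitted and supply the paths. Conversely, build the copying model of Theorem 3 on the permitted paths of $G$. Its graph is $G$. These paths are closed under segments, so (2) holds for them, and the model satisfies $\Gamma$. ∎

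The graphs of the strong recursive models of $\Gamma$ are the acyclic graphs that pass this test.

## 5 Summary

The completeness theorems of [2] fail on four variables. For single effects they hold, and they follow from one lemma on chains and a model that copies a bit. For the whole language, a replacement schema gives sound and complete calculi for both classes, and axioms of bounded length cannot take its place.

Theorem 1 also shows that A1–A9 are incomplete for $\mathcal T_{\rm uniq}$, which answers a question in [2]. We leave open the axiomatization of $\mathcal T_{\rm uniq}$ and the complexity of inference in $\mathcal L$.
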